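\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\avec}{{\bf a}}
\newcommand{\evec}{{\bf e}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aw}{\mathrm{aw}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\parity}{\mathrm{par}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\TC}{\mathrm{TC}^0}

\begin{document}

\title{On the Depth of a Boolean Threshold Autoencoder:\\
An Exponential Separation and an Equivalence with Threshold Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study how the compressive power of a layered Boolean threshold autoencoder
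depends on its depth when all of its hidden layers are required to be narrow.
For every $\varepsilon>0$ and all large $D$, we show that there is a set of at
most $D^3$ binary vectors of dimension $D$ that is reconstructed exactly with two
hidden layers of $(\log D)^{O(1)}$ nodes, whereas one hidden layer needs
$D^{1/2-\varepsilon}$ nodes, whatever its weights.
We also show that every Boolean function of $q$ variables can be turned into a
set of vectors such that reconstructing the set with $L+1$ hidden layers takes
the same width as computing the function with $L$ hidden layers.
This holds for all $L$, up to an additive term $q(\log D)^{O(1)}$, for widths
below $D^{1/2-\varepsilon}/q^{O(1)}$.
Consequently, some fixed depth suffices for all constant-depth autoencoders,
with polynomial loss in width, if and only if the depth hierarchy of
polynomial-size threshold circuits collapses.

{\bf Keywords:}
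Neural networks, threshold functions, autoencoders, depth separation,
Littlewood--Offord inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An \emph{autoencoder} is a neural network that has to reproduce its input after
passing it through a narrow layer.
The part before this layer is the \emph{encoder}, and the part after it is the
\emph{decoder}.
Since the experiments of Hinton and Salakhutdinov \cite{hinton06}, a main reason
for using deep autoencoders has been that they compress better than shallow ones.
Depth is known to save exponentially many nodes in the computation of certain
functions \cite{eldan16,telgarsky16,safran26}.
An autoencoder, however, computes only the identity function on its data, so
those results do not apply to it.
K\"ogler et al.\ \cite{kogler24} proved that a deeper decoder lowers the
distortion for sparse Gaussian data at a fixed compression rate.

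Melkman et al.\ \cite{melkman21} and Akutsu and Melkman \cite{akutsu21} set out
to determine how compression depends on the numbers of nodes and layers, using
layered networks of Boolean threshold functions.
For sets of $n$ binary vectors of dimension $D$ they obtained, among others, the
following results:
\begin{itemize}
\item every set is mapped one-to-one by a single layer of $O(\sqrt D\log n)$
nodes \cite{melkman21};
\item every set has an autoencoder whose hidden layers have $n$,
$\lceil\log n\rceil$ and $n$ nodes, but some sets have no autoencoder with a
single hidden layer of $\log n$ nodes \cite{melkman21};
\item for $n>D$, every set can be decoded from $\lceil \log n\rceil$ bits with
$O(\sqrt{Dn})$ nodes, and for $d\le (D-1)/3$, some sets need
$\Omega(\sqrt{Dn/d})$ nodes to be decoded from $d$ bits \cite{akutsu21}.
\end{itemize}
In these constructions, depth shrinks the middle layer at the price of a wide
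layer elsewhere, and both lower bounds concern the decoder alone.
They do not tell us whether depth helps when every hidden layer has to be narrow.
Any autoencoder needs a first hidden layer that distinguishes the vectors and a
last hidden layer from which they can be read off, and neither requirement
depends on the depth.
To separate depths we therefore need data for which both requirements are easy to
meet, but not with the same code.

In this paper, we show that depth helps exponentially.
For every $\varepsilon>0$ there is a set of at most $D^3$ vectors that is
reconstructed exactly with two hidden layers of $(\log D)^{O(1)}$ nodes, while
one hidden layer needs $D^{1/2-\varepsilon}$ nodes
(Theorem~\ref{thm:three-four}).
The lower bound places no restriction on the weights, and the deeper network
uses weights of only $(\log D)^{O(1)}$ bits.
To our knowledge, this is the first superpolynomial separation between the
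widths of Boolean threshold autoencoders of different depths.

We then show that the whole trade-off between width and depth for threshold
circuits reappears in autoencoders.
For every function $f$ of $q$ variables we construct a set $X_f$ whose least
width with $L+1$ hidden layers equals the least width for computing $f$ with $L$
hidden layers.
This holds for all $L$ simultaneously, up to an additive $q(\log D)^{O(1)}$, as
long as the width is below $D^{1/2-\varepsilon}/q^{O(1)}$
(Theorem~\ref{thm:lifting}).
Together with known circuit lower bounds, it separates two hidden layers from
three.
The gap is polynomial for arbitrary weights, and exponential when the output
weights are quasi-polynomially bounded (Corollary~\ref{cor:four-five}).
It also shows that the depth hierarchy of autoencoders is infinite, up to
polynomial changes in width, exactly when that of threshold circuits is
(Corollary~\ref{cor:equivalence}).

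The obstacle to such a reduction is that an autoencoder is given the answer.
If we append $f(\sigma)$ to $\sigma$, one node can copy it.
If we bury $f(\sigma)$ at a random position of a random vector, a threshold
function is unlikely to notice it, by the Littlewood--Offord inequality.
But then the data cannot be compressed at all.
Our main tool is a random vector, called a \emph{mask}, that is generated by a
single layer from a code of polylogarithmic length and still hides a bit almost
as well as a uniform vector.
It does so even from threshold functions that see its seed
(Lemma~\ref{lem:mask}).

The use of the Littlewood--Offord inequality to trivialize a layer of threshold
gates follows Impagliazzo, Paturi and Saks \cite{ips97} and, most closely, Kane
and Williams \cite{kane16}, who use uniformly random restrictions.
We analyze the mask by the Fourier method of Esseen and Hal\'asz
\cite{esseen66,halasz77}, and we borrow an argument on expanders from sparse
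recovery \cite{berinde08}.
Fourier analysis and hashing also underlie pseudorandom generators for threshold
functions \cite{gopalan18}.
Those generators are not required to be computable by one layer from a short
code, which is a severe constraint: by Forster's bound \cite{forster02}, the
coordinates of a vector generated in this way cannot even be uniform and
pairwise independent.

\section{Preliminaries}
\label{sec:pre}

We use the model of \cite{melkman21,akutsu21}.
Write $[\mathcal E]$ for the truth value of a statement $\mathcal E$.
A \emph{threshold function} has the form $[\avec\cdot\xvec\ge\theta]$, where
$\xvec$ is a binary vector and the weights $\avec$ and the threshold $\theta$ are
integers.
In a \emph{Boolean threshold network} (BTN), the nodes are arranged in layers,
and each node outside the input layer computes a threshold function of the
preceding layer.
We describe a BTN by the sizes of its layers, as in $D/W_1/\cdots/W_L/D$.
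This network has $L$ \emph{hidden layers}, hence $L+2$ layers in all, and its
\emph{width} is $\max_i W_i$.
Copying a bit and taking a product of bits are threshold functions.

A BTN with $D$ inputs and $D$ outputs is a \emph{perfect autoencoder} for
$X\subseteq\{0,1\}^D$ if it maps every vector of $X$ to itself.
More generally, its \emph{error} on $X$ is the Hamming distance between input and
output, averaged over $X$.
Any hidden layer may be regarded as the middle layer.

\begin{definition}
For $L\ge1$, $\aw_L(X)$ is the least width of a perfect autoencoder for $X$ with
$L$ hidden layers, and $\cw_L(f)$ is the least width of a BTN with $L$ hidden
layers that computes the Boolean function $f$.
We put $\cw_0(f)=0$ if $f$ is a threshold function, and $\cw_0(f)=\infty$
otherwise.
\end{definition}

Logarithms are to base 2, and $[k]=\{1,\ldots,k\}$ for an integer $k$.
The number of ones in a binary vector $\xvec$ is $|\xvec|$.
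For a real vector $\avec$ and a set $A$ of coordinates,
$\avec(A)=\sum_{p\in A}a_p$.
The distance from a real number $x$ to the nearest integer is $\|x\|$.
We use two classical facts.
\begin{itemize}
\item For $D\ge2$ there are at most $2^{D^2}$ threshold functions of $D$
variables \cite{anthony01}.
\item Suppose that at least $r$ coordinates of $\avec$ have absolute value at
least $v>0$, and let $T$ be a uniformly random set of coordinates.
Then $\avec(T)$ lies in a given half-open interval of length $v$ with probability
at most $1/\sqrt r$ (Erd\H{o}s \cite{erdos45}).
\end{itemize}

An integer polynomial \emph{represents} a bit if it is positive when the bit is
1 and negative when the bit is 0.
The bit is then a threshold function of the monomials.
For integer polynomials $G_1,\ldots,G_k$ in binary variables, we write
\[
\langle G_1,\ldots,G_k\rangle=\sum_{i=1}^k \Gamma^{k-i}G_i ,
\]
where $\Gamma$ is one more than the largest absolute value taken by any $G_i$ on
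the inputs under consideration.
This polynomial has the sign of the first nonzero $G_i$.
It is the usual way of writing a decision list as a threshold function.

\section{A Mask Generated by a Single Layer}
\label{sec:mask}

Throughout the paper, $c\ge20$ is a fixed integer and $M=2^\lambda$, where the
integer $\lambda$ is sufficiently large in terms of $c$.
The elements of $\I=\{0,\ldots,M-1\}$ are called \emph{positions}.
Put
\[
B=\lambda^{2c},\qquad K=\lambda^{c-3},\qquad R=B^5,\qquad
\Delta=40\lambda^2,\qquad \Lambda=M^{1/2+2/c}.
\]
Note that $\sum_{i=1}^M 1/i\le\lambda$.

\subsection{Construction}

A \emph{shape} is a pair $(Q,h)$, where $h\in[\lambda]$ and $Q=2R\cdot2^i$ for an
integer $i$ with $1\le 2^i\le B$.
Its \emph{buckets} are the $N=QB^h$ elements of $[Q]\times[B]^h$.
There are at most $\lambda^2$ shapes.
Consecutive values of $N$ differ by a factor of at most 2, so for every $x$ with
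$2RB\le x\le220\lambda M$ some shape has $x\le N<2x$.

\begin{lemma}
\label{lem:hash}
For each shape there is a list of $\Delta$ maps $g$ from $\I$ to the buckets with
the following property.
If $A\subseteq\I$ and $|A|\le N/(110\lambda)$, then there are at most
$4\lambda|A|$ pairs $(g,p)$ such that $p\in A$ and $g(p)=g(p')$ for another
$p'\in A$.
\end{lemma}

\begin{proof}
Choose the maps uniformly and independently.
For a set $A$ of size $a\ge1$, expose the $\Delta a$ values $g(p)$ one at a time.
Each repeats an earlier value of the same map with conditional probability at
most $1/(110\lambda)$.
The probability of $2\lambda a$ or more repetitions is thus at most
\[
\binom{\Delta a}{2\lambda a}(110\lambda)^{-2\lambda a}
\le(20e/110)^{2\lambda a}\le M^{-2a}.
\]
The sum of these bounds over all $A$ is less than 1.
The number of pairs in the statement is at most twice the number of repetitions.
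\end{proof}

We fix these lists.
To draw a \emph{random patch}, choose uniformly a shape, then one of its maps
$g$, an element $\kappa\in[Q]$, and a number $t\in\{0,\ldots,h\}$.
Let $T_1,\ldots,T_t$ be uniformly random subsets of $[B]$, and let
$T_{t+1},\ldots,T_h$ be uniformly random one-element subsets, all independent.
The patch $P$ and its \emph{frame} $F\supseteq P$ are
\[
P=g^{-1}(\{\kappa\}\times T_1\times\cdots\times T_h),\qquad
F=g^{-1}(\{\kappa\}\times[B]^h).
\]

A \emph{layout} consists of $R$ independent random patches $P_1,\ldots,P_R$,
together with the choices that define them.
Let $F_1,\ldots,F_R$ be their frames, and put
\[
U_r=\I\setminus(F_1\cup\cdots\cup F_r),\qquad U=U_R,\qquad
P'_r=P_r\cap U_{r-1}.
\]
The sets $P'_r$ are disjoint from each other and from $U$.
A given position lies in a given frame with probability at most $1/(2R)$, so it
lies in $U$ with probability at least $1/2$.

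Let $\tau_r,\tau'_r$ ($r\in[R]$) be independent uniform bits, called
\emph{switches}.
The \emph{mask} is
\[
Y=\bigcup_{r:\ \tau_r=\tau'_r=1}P'_r .
\]
A \emph{random seed} $s$ consists of a layout, the switches, and a uniformly
random position $j$, called the \emph{pointer}.
These are drawn independently and then conditioned on $j\in U$.
The conditioning does not affect the switches, and it ensures that $j\notin Y$.
We put $Y^>=\{p\in Y:p>j\}$, and we denote by $\yvec(s)$, $\yvec^>(s)$ and
$\evec(s)$ the indicator vectors in $\{0,1\}^{\I}$ of $Y$, $Y^>$ and $\{j\}$.

A seed is written as a string of $\lambda^{O(c)}$ bits, as follows.
For each $r$ there is a bit $\chi_{r,\gamma}$ for every triple
$\gamma=(\text{shape},g,\kappa)$, which is 1 only for the triple chosen for
$P_r$.
There are also bits $T_{r,t,b}=[b\in T_t]$ for $t\in[\lambda]$ and $b\in[B]$,
which are 0 for $t>h$, and there are the two switches.
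The string ends with the binary digits $j_1,\ldots,j_\lambda$ of $j$, most
significant first.

\begin{lemma}
\label{lem:poly}
For each position $p$ there are integer polynomials $A_p$ and $H_p$ in the bits
of the seed, of degrees at most 2 and 1, with coefficients of $\lambda^{O(c)}$
bits, such that $A_p$ represents $[p\in Y]$ and $H_p$ is the Hamming distance
between the binary expansions of $p$ and $j$.
\end{lemma}

\begin{proof}
The assertion on $H_p$ is clear.
Let
\[
G_{p,r}=\sum_\gamma\chi_{r,\gamma}
\Bigl(2\sum_{t=1}^hT_{r,t,b_t}+2\tau_r+2\tau'_r-2h-3\Bigr).
\]
Here $\gamma=((Q,h),g,\kappa)$ ranges over the triples for which $g(p)$ has first
coordinate $\kappa$, and $g(p)=(\kappa,b_1,\ldots,b_h)$.
If $p\notin F_r$, then $G_{p,r}=0$.
If $p\in F_r$, then $G_{p,r}=1$ when $p\in P_r$ and $\tau_r=\tau'_r=1$, and
$-2\lambda-3\le G_{p,r}<0$ otherwise.
Whether $p\in Y$ is decided by the first frame that contains $p$.
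We can therefore take $A_p=\langle G_{p,1},\ldots,G_{p,R},-1\rangle$.
\end{proof}

Since $j\notin Y$, it follows that if $\Phi$ represents a bit $b$, then
\begin{equation}
\label{eq:insert}
\langle H_pA_p,\Phi\rangle\quad\text{represents coordinate $p$ of }\
\yvec(s)+b\,\evec(s).
\end{equation}

\subsection{Anti-concentration}

We first show that a random patch detects every vector that is far from integral.
Hashing makes the non-integral entries dense, and the product structure of a
patch then amplifies them.

\begin{lemma}
\label{lem:dense}
Let $\varphi\in\mathbb R^{\I}$ satisfy $\sum_p\|\varphi_p\|\ge\Lambda$.
There is a shape $(Q,h)$ and a map $g$ in its list such that
$\|\varphi(g^{-1}(b))\|\ge K^{-h}$ for at least a fraction $1/(880\lambda)$ of the
buckets $b$.
\end{lemma}

\begin{proof}
Call $\|\varphi_p\|$ the \emph{mass} of $p$.
Let $m_1\ge m_2\ge\cdots$ be the masses in decreasing order, and choose $k$ to
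maximize $\mu=km_k$.
Since $m_i\le\mu/i$ for all $i$, we have $\mu\ge\Lambda/\lambda$.
Also $2\mu\le k\le M$, so some shape has $220\lambda k\le N<440\lambda k$.

Split the sorted positions into consecutive groups $S_0,S_1,\ldots$ of size $k$,
the last one possibly smaller.
Positions in $S_0$ have mass at least $\mu/k$, and for $i\ge1$ positions in $S_i$
have mass at most $\mu/(ik)$.
By Lemma~\ref{lem:hash}, in all but $4\lambda k$ of the $\Delta k$ pairs $(g,p)$
with $p\in S_0$, the position $p$ is the only element of $S_0$ in its bucket.
By the same lemma for $S_0\cup S_i$, at most $8\lambda k$ pairs $(g,p)$ with
$p\in S_i$ have $g(p)\in g(S_0)$.
Summed over all maps, the mass of the positions outside $S_0$ that fall into
$g(S_0)$ is therefore at most
\[
\sum_{1\le i\le M}8\lambda k\cdot\frac{\mu}{ik}\le8\lambda^2\mu .
\]
Hence at most $16\lambda^2k$ pairs $(g,b)$ with $b\in g(S_0)$ receive mass more
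than $\mu/(2k)$ from outside $S_0$.

This leaves at least $(40\lambda^2-4\lambda-16\lambda^2)k\ge\Delta k/2$ pairs
$(g,b)$ for which $b$ contains exactly one element of $S_0$ and other mass at
most $\mu/(2k)$.
For these pairs the triangle inequality gives
$\|\varphi(g^{-1}(b))\|\ge\mu/(2k)$.
Some map $g$ has at least $k/2\ge N/(880\lambda)$ such buckets.
Finally, $K=B^{1/2-3/(2c)}$ and $B^h\ge k/(2RB)$, so
\[
K^h\cdot\frac{\mu}{2k}\ \ge\ \frac{\mu}{4RB\,k^{1/2+3/(2c)}}
\ \ge\ \frac{M^{1/(2c)}}{4\lambda RB}\ \ge\ 1 . \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:amplify}
If $\sum_p\|\varphi_p\|\ge\Lambda$, then a random patch $P$ satisfies
$\|\varphi(P)\|\ge1/(4B)$ with probability at least $B^{-2}$.
\end{lemma}

\begin{proof}
Fix the shape and the map given by Lemma~\ref{lem:dense}.
Choose, uniformly and independently, $\kappa\in[Q]$, subsets $T_1,\ldots,T_h$ of
$[B]$, and elements $b_1,\ldots,b_h$ of $[B]$.
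For $0\le t\le h$ put
\[
V_t=\bigl\|\varphi\bigl(g^{-1}(\{\kappa\}\times T_1\times\cdots\times T_t
\times\{b_{t+1}\}\times\cdots\times\{b_h\})\bigr)\bigr\|,
\]
and let $\pi_t=\Pr(V_t\ge1/(4B))$.

Let $t\ge1$, and condition on everything except $T_t$ and $b_t$.
For $b\in[B]$, let $\alpha_b\in[-1/2,1/2)$ be the residue modulo 1 of the sum that
defines $V_{t-1}$ when $b_t=b$.
Then $V_{t-1}=|\alpha_{b_t}|$ and $V_t=\|\sum_{b\in T_t}\alpha_b\|$.
The conditioning produces some $|\alpha_b|\ge1/(4B)$ with probability at most
$B\pi_{t-1}$.
If it does not, then $V_t=|\sum_{b\in T_t}\alpha_b|$.

In the latter case, sort the numbers $|\alpha_b|$ in decreasing order, and suppose
that $b_t$ has rank $r$.
If $V_{t-1}=0$, then $V_t<KV_{t-1}$ is impossible.
Otherwise $(-KV_{t-1},KV_{t-1})$ is covered by $2K$ half-open intervals of length
$V_{t-1}$, and Erd\H{o}s's inequality bounds the probability of $V_t<KV_{t-1}$ by
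$2K/\sqrt r$.
The rank is uniform on $[B]$, so
\[
\Pr(V_t<KV_{t-1})\le B\pi_{t-1}+\frac{4K}{\sqrt B}=B\pi_{t-1}+4\lambda^{-3}.
\]

Since $V_h\le1/2$, the event $V_0\ge K^{-h}$ implies $V_t<KV_{t-1}$ for some $t$.
Therefore $1/(880\lambda)\le B\sum_t\pi_t+4\lambda^{-2}$, which gives
$\sum_t\pi_t\ge1/(1000\lambda B)$.
A random patch uses our shape and map with probability at least
$1/(\lambda^2\Delta)$, and then each $t$ with probability at least
$1/(\lambda+1)$.
The probability in the statement is thus at least
$1/(40000\lambda^5(\lambda+1)B)\ge B^{-2}$.
\end{proof}

In the next lemma the layout has its original distribution, without conditioning
on a pointer.

\begin{lemma}
\label{lem:small-ball}
Let $\avec\in\mathbb R^{\I}$ and $u>0$.
There is a nonnegative function $\err$ of the layout, with
$\E\,\err\le M^{-3}$, such that the following holds.
For every layout with $\nu=|\{p\in U:|a_p|\ge u\}|>0$ and every affine function
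$\ell$ of the switches,
\[
\Pr_{\rm switches}\bigl(|\avec(Y)+\ell|\le u\bigr)\le\frac{80\Lambda}{\nu}+5\,\err .
\]
\end{lemma}

\begin{proof}
Fix the layout, and put $Z=\avec(Y)+\ell$ and $\zeta=1/(2u)$.
The Fourier transform of the triangular probability density on $[-\zeta,\zeta]$
is $(\sin(\pi\zeta x)/(\pi\zeta x))^2$.
It is nonnegative, and it is at least $4/\pi^2$ for $|x|\le u$.
Since the density is at most $1/\zeta$, we obtain Esseen's inequality
\begin{equation}
\label{eq:esseen}
\Pr(|Z|\le u)\le5\,\E_\xi\bigl|\E\,e^{2\pi i\xi Z}\bigr|,
\qquad\text{$\xi$ uniform on $[0,\zeta]$}.
\end{equation}

Up to a constant, $Z$ is a sum of independent terms
$\avec(P'_r)\tau_r\tau'_r+\alpha_r\tau_r+\beta_r\tau'_r$.
Conditioning on $\tau'_r$ shows that the characteristic function of the $r$-th
term has modulus at most
\[
\tfrac12\bigl(|\cos\pi\xi\alpha_r|+|\cos\pi\xi(\alpha_r+\avec(P'_r))|\bigr)
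\ \le\ 1-\tfrac14\|\xi\avec(P'_r)\|^2\ =:\ \psi_r(\xi).
\]
Here we used $|\cos\pi x|\le1-2\|x\|^2$, and that one of $\|\xi\alpha_r\|$ and
$\|\xi(\alpha_r+\avec(P'_r))\|$ is at least $\|\xi\avec(P'_r)\|/2$.
Define
\[
I_r(\xi)=\Bigl[\sum_{p\in U_r}\|\xi a_p\|\ge\Lambda\Bigr],\qquad
\err=\E_\xi\Bigl(I_R(\xi)\prod_{r=1}^R\psi_r(\xi)\Bigr).
\]
By (\ref{eq:esseen}), $\Pr(|Z|\le u)\le5\Pr_\xi(I_R(\xi)=0)+5\,\err$.

If $|a_p|\ge u$, then $\xi|a_p|$ is uniform on an interval $[0,x]$ with
$x\ge1/2$, so $\Pr_\xi(\|\xi a_p\|<y)\le4y$ for all $y>0$.
If $I_R(\xi)=0$, then at least half of the $\nu$ positions counted in the
statement have $\|\xi a_p\|<2\Lambda/\nu$.
Markov's inequality gives $\Pr_\xi(I_R(\xi)=0)\le16\Lambda/\nu$.

It remains to bound the mean of $\err$.
Fix $\xi$ and expose the patches in order.
If $I_{r-1}(\xi)=1$, apply Lemma~\ref{lem:amplify} to the vector that equals
$\xi\avec$ on $U_{r-1}$ and is zero elsewhere.
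It shows that the conditional mean of $\psi_r(\xi)$ is at most $1-1/(64B^4)$.
Since $I_r\le I_{r-1}$, induction on $r$ gives
\[
\E\Bigl(I_R(\xi)\prod_{r=1}^R\psi_r(\xi)\Bigr)
\le\Bigl(1-\frac1{64B^4}\Bigr)^R\le e^{-B/64}\le M^{-3}. \qedhere
\]
\end{proof}

Call a real function $\ell$ of the seed \emph{admissible} if it is affine in the
switches whenever the layout and the pointer are fixed.
For example, an affine function of the bits of the seed plus an arbitrary
function of $j$ is admissible.
Put
\[
\delta=M^{-1/2+3/c}.
\]

\begin{lemma}[Masking lemma]
\label{lem:mask}
Let $\avec\in\mathbb R^{\I}$, let $\ell$ be admissible, let $k\ge1$ be an integer,
and let $u>0$.
For a random seed $s$,
\begin{enumerate}
\item[(a)] $\Pr\bigl(a_j\ne0\text{ and }|\avec(Y)+\ell(s)|\le k|a_j|\bigr)\le k\delta$;
\item[(b)] $\Pr\bigl(|a_j|\ge u\text{ and }|\avec(Y^>)+\ell(s)|\le ku\bigr)\le k\delta$.
\end{enumerate}
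\end{lemma}

\begin{proof}
We may assume $k=1$: split the interval into $k$ equal parts and shift $\ell$,
which keeps it admissible.
The probability for a random seed is at most twice the probability that, for an
independent layout and pointer, the event occurs and $j\in U$.

For (a), call $j$ \emph{relevant} if $j\in U$ and $a_j\ne0$, and apply
Lemma~\ref{lem:small-ball} to $\avec$ and $|a_j|$.
For (b), call $j$ relevant if $j\in U$ and $|a_j|\ge u$, and apply
Lemma~\ref{lem:small-ball} to $u$ and the vector obtained from $\avec$ by
replacing the coordinates $p<j$ with zero.
The sum of this vector over $Y$ is $\avec(Y^>)$, because $j\notin Y$.

For a fixed layout, list the relevant pointers by decreasing $|a_j|$ in case (a),
and by decreasing $j$ in case (b).
In both cases the $i$-th pointer has $\nu\ge i$.
For each $j$ the corresponding term $\err$ has mean at most $M^{-3}$.
The probability is therefore at most
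\[
\frac2M\sum_{i=1}^M\frac{80\Lambda}{i}+10M^{-3}
\le\frac{160\lambda\Lambda}{M}+10M^{-3}\le\delta . \qedhere
\]
\end{proof}

Note that the exponent $1/2$ cannot be improved for any distribution of masks.
Indeed, for every $Y$, a uniformly random $\avec\in\{-1,1\}^{\I}$ satisfies
$|\avec(Y)|\le1$ with probability $\Omega(M^{-1/2})$.

\subsection{Reducing the Number of Seeds}

Our data vectors will be indexed by a \emph{key}, which is a random string
containing one or more seeds.
In each construction we will define what it means for a key to be \emph{bad} for
a threshold function.

\begin{lemma}
\label{lem:sample}
Let $2\le D\le M^2$ and $\rho\ge M^{-1/2}$.
Suppose that, for each threshold function of $D$ variables, a random key is bad
with probability at most $\rho$.
Then there is a nonempty set $\Omega$ of at most $D^2\sqrt M+1$ keys such that,
for any $m\le1/(12\rho)$ threshold functions, at least half of the keys in
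$\Omega$ are bad for none of them.
\end{lemma}

\begin{proof}
Draw $S=\lceil D^2/\rho\rceil$ keys independently.
By the Chernoff bound, a given function has $6\rho S$ or more bad keys with
probability at most $(e/6)^{6\rho S}\le2^{-6D^2}$.
There are at most $2^{D^2}$ functions.
Because of the switches, some two keys coincide with probability at most
$S^24^{-R}<1/2$.
So there is an outcome in which the keys are distinct and every function has
fewer than $6\rho S$ bad keys.
\end{proof}

\section{Three Layers versus Four Layers}
\label{sec:three-four}

In this section we separate one hidden layer from two, using only short weights
in the deeper network.
The data will contain bits $\sigma_1,\ldots,\sigma_q$ and their parity
$\parity(\sigma)$.
Each $\sigma_i$ can be read by a threshold function, but a threshold function is
unlikely to notice all of them, or to notice the parity bit.

Let $q=\lceil\lambda/c\rceil$ and $J=2^c$.
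A key $\omega$ consists of random seeds $s_0$ and $s_{i,l}$ ($i\in[q]$,
$l\in[J]$) and uniformly random \emph{levels} $l_1,\ldots,l_q\in[J]$, all
independent.
The levels are written as bits $\chi'_{i,l}=[l_i=l]$.
For $\sigma\in\{0,1\}^q$, the vector $\xvec(\omega,\sigma)$ is the concatenation
of $\omega$ and the following blocks of length $M$:
\[
\xvec_0=\yvec(s_0)+\parity(\sigma)\,\evec(s_0),\qquad
\xvec_{i,l}=
\begin{cases}
{\bf 0}, & l<l_i,\\
\sigma_i\,\evec(s_{i,l}), & l=l_i,\\
\yvec(s_{i,l}), & l>l_i .
\end{cases}
\]
Its dimension is $D=(qJ+1)M+\lambda^{O(c)}\le\lambda^2M$.

Call $\omega$ \emph{bad} for a threshold function $z$ if the function
$\sigma\mapsto z(\xvec(\omega,\sigma))$ depends on all $q$ variables.

\begin{lemma}
\label{lem:miss}
For every threshold function $z$, a random key is bad with probability at most
$\rho=M^{-1/2+5/c}$.
\end{lemma}

\begin{proof}
Let $v_0$ and $v_{i,l}$ be the weights that $z$ gives to the pointer positions of
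the blocks $\xvec_0$ and $\xvec_{i,l}$, and put $v_i=v_{i,l_i}$.
Then
\[
z(\xvec(\omega,\sigma))=[Z(\sigma)+v_0\parity(\sigma)\ge0],\qquad
Z(\sigma)=Z_0+\sum_{i=1}^qv_i\sigma_i ,
\]
where $Z_0$ depends only on $\omega$.
Call the block $\xvec_0$ and the blocks $\xvec_{i,l}$ with $l>l_i$ \emph{masked}.
Let $\mathcal E$ be the event that, for some $\sigma$ and some masked block with
pointer weight $v$, we have $v\ne0$ and $|Z(\sigma)|\le|v|$.

Fix $\sigma$, the levels, a masked block, and the seeds of all the other blocks.
As a function of the remaining seed, $Z(\sigma)$ is a weighted sum over its mask
plus an affine function of its bits.
Lemma~\ref{lem:mask}(a) and a union bound therefore give
$\Pr(\mathcal E)\le(qJ+1)2^q\delta$.

Suppose that $\omega$ is bad and $\mathcal E$ fails.
Then the term $v_0\parity(\sigma)$ never changes the outcome, so
$z(\xvec(\omega,\sigma))=[Z(\sigma)\ge0]$ for all $\sigma$.
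This function depends on every variable.
Hence $v_*=\min_{i\in[q]}|v_i|$ is positive, and $|Z(\sigma)|\le v_*$ for some
$\sigma$.
Since $\mathcal E$ fails, $|v_{i,l}|<v_*$ whenever $l>l_i$.
It follows that
\[
l_i=\max\{l:|v_{i,l}|\ge v_*\}\qquad\text{for every $i\in[q]$}.
\]
Given the seeds, there are at most $qJ$ possible values of $v_*$, and each
determines all the levels.
So this case has probability at most $qJ\cdot J^{-q}\le qJ/M$.
As $2^q\le2M^{1/c}$, the two bounds add up to at most $\rho$.
\end{proof}

Let $\Omega$ be given by Lemma~\ref{lem:sample}, and let
$X=\{\xvec(\omega,\sigma):\omega\in\Omega,\ \sigma\in\{0,1\}^q\}$.
Then $|X|\le2^q(D^2\sqrt M+1)\le D^3$.

\begin{theorem}
\label{thm:three-four}
For every $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently
large $D$, some set $X\subseteq\{0,1\}^D$ of at most $D^3$ vectors has the
following properties.
\begin{enumerate}
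\item[(a)] Every perfect autoencoder $D/d/D$ for $X$ has
$d\ge D^{1/2-\varepsilon}$.
\item[(b)] There is a perfect autoencoder for $X$ with two hidden layers and width
at most $(\log D)^C$, whose weights and thresholds have at most $(\log D)^C$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c\ge\max(20,6/\varepsilon)$ and the set $X$ above.
Constant coordinates affect neither assertion.
We may therefore use the largest $\lambda$ with $\lambda^2M\le D$ and pad the
vectors with zeros, so that $D=O(\lambda^2M)$.

(a) Suppose that $d\le1/(12\rho)$.
Choose a key $\omega\in\Omega$ that is bad for none of the $d$ hidden nodes.
On the vectors $\xvec(\omega,\sigma)$, each hidden node is a function of $\sigma$
that ignores at least one variable.
Consequently, every affine function $\Phi$ of the hidden nodes satisfies
\[
\sum_{\sigma}(-1)^{|\sigma|}\Phi=0 .
\]
Now consider the output node at the pointer position of $\xvec_0$, and write it
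as $[\Phi\ge0]$.
It must compute $\parity(\sigma)$, so $\Phi<0$ for even $|\sigma|$ and $\Phi\ge0$
for odd $|\sigma|$.
Then the sum is negative, a contradiction.
(This last step is the parity argument of Minsky and Papert \cite{minsky69}.)
Hence $d>M^{1/2-5/c}/12\ge D^{1/2-\varepsilon}$.

(b) The first hidden layer copies $\omega$ and computes $\sigma$.
The latter is possible because $\sigma_i$ is represented by the linear form
\[
\bigl\langle\,2|\xvec_{i,1}|-\chi'_{i,1},\ \ldots,\
2|\xvec_{i,J}|-\chi'_{i,J}\,\bigr\rangle ,
\]
whose first nonzero entry is $2\sigma_i-1$.
The second hidden layer computes all monomials of degree at most 3 in
$(\omega,\sigma)$, and the bits $[|\sigma|\ge k]$ for $k\in[q]$.
Both layers have $\lambda^{O(c)}$ nodes.

The output layer copies $\omega$.
The parity is represented by
$\Phi=2\sum_k(-1)^{k-1}[|\sigma|\ge k]-1$, so by (\ref{eq:insert}) every
coordinate of $\xvec_0$ is a threshold function of the second hidden layer.
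Coordinate $p$ of $\xvec_{i,l}$ is represented by
\[
\Bigl\langle-\sum_{l'>l}\chi'_{i,l'},\ \ -\chi'_{i,l}H_p(s_{i,l}),\ \
\chi'_{i,l}(2\sigma_i-1),\ \ A_p(s_{i,l})\Bigr\rangle ,
\]
which has degree at most 2.
By Lemma~\ref{lem:poly}, all coefficients used have $(\log D)^{O(1)}$ bits, where
the exponent depends only on $c$.
\end{proof}

{\bf Remarks:}
\begin{itemize}
\item By (b), the set $X$ is mapped one-to-one by a single layer of
polylogarithmic size, and it is also generated by a single layer from a code of
polylogarithmic length.
Thus the lower bound comes neither from encoding nor from decoding.
It comes from the conversion of one code into the other.
\item The lower bound is also polynomial in the number $n$ of vectors, since
$n\le D^3$.
\end{itemize}

\section{Autoencoders of Arbitrary Depth}
\label{sec:general}

We now replace parity with an arbitrary function.
For this we need a stronger form of hiding, in which a threshold function is
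unlikely to notice even two of the bits $\sigma_i$.
The price is that the weights which read these bits become exponentially large.

\subsection{From Functions to Sets of Vectors}

Let $f:\{0,1\}^q\to\{0,1\}$, where $1\le q\le M^{1/4}$.
A key now consists of independent random seeds $s_0,\ldots,s_q$.
The vector $\xvec(\omega,\sigma)$ is the concatenation of the key $\omega$ and the
blocks
\[
\xvec_0=\yvec(s_0)+f(\sigma)\,\evec(s_0),\qquad
\xvec_i=\yvec^>(s_i)+\sigma_i\,\evec(s_i),\qquad
\xvec'_i=\evec(s_i)\qquad(i\in[q]).
\]
Its dimension satisfies $M\le D\le4qM$.
In this section, call $\omega$ \emph{bad} for a threshold function $z$ if
$\sigma\mapsto z(\xvec(\omega,\sigma))$ depends on two or more variables.

\begin{lemma}
\label{lem:literal}
For every threshold function $z$, a random key is bad with probability at most
$\rho=4q^2\delta$.
\end{lemma}

\begin{proof}
For $0\le i\le q$, let $v_i$ be the weight that $z$ gives to the pointer position
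of $\xvec_i$.
Then
\[
z(\xvec(\omega,\sigma))=\Bigl[Z_0+\sum_{i=1}^qv_i\sigma_i+v_0f(\sigma)\ge0\Bigr],
\]
where $Z_0$ depends only on $\omega$.
For $i\in[q]$, let $u_i$ be the maximum of $|v_{i'}|$ over
$i'\in\{0,\ldots,q\}\setminus\{i\}$.
Let $i^*$ be the first index in $[q]$ that maximizes $|v_i|$.

If $\omega$ is bad, then the function is not constant once $\sigma_{i^*}$ is fixed
to some $b\in\{0,1\}$.
The remaining $q$ terms each have absolute value at most $u_{i^*}$.
Hence $u_{i^*}>0$ and $|Z_0+bv_{i^*}|\le qu_{i^*}$.
Moreover, $u_{i^*}=|v_0|$ or $u_{i^*}\le|v_{i^*}|$.
So, for some $b$, one of the following events occurs:
\begin{enumerate}
\item[(i)] $v_0\ne0$ and $|Z_0+bv_{i^*}|\le q|v_0|$;
\item[(ii)] for some $i\in[q]$, we have $|v_i|\ge u_i>0$ and $|Z_0+bv_i|\le qu_i$.
\end{enumerate}

For (i), condition on $s_1,\ldots,s_q$, which fixes $v_{i^*}$.
Lemma~\ref{lem:mask}(a) bounds the probability by $q\delta$.
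For (ii) with a given $i$, condition on all seeds other than $s_i$, which fixes
$u_i$.
Then $Z_0+bv_i$ is a weighted sum over $Y^>$ plus an admissible function of $s_i$,
because $v_i$ and the contribution of $\xvec'_i$ depend only on the pointer.
Lemma~\ref{lem:mask}(b) bounds the probability by $q\delta$.
The total is at most $2(q+1)q\delta\le\rho$.
\end{proof}

Let $\Omega$ be given by Lemma~\ref{lem:sample}, and put
$X_f=\{\xvec(\omega,\sigma):\omega\in\Omega,\ \sigma\in\{0,1\}^q\}$.
Distinct pairs $(\omega,\sigma)$ give distinct vectors, and $|X_f|\le2^qD^3$.

\begin{theorem}
\label{thm:lifting}
For every $\varepsilon>0$ there is a constant $C$ with the following property.
Let $M=2^\lambda$ with $\lambda\ge C$, let $1\le q\le M^{1/4}$, and let
$f:\{0,1\}^q\to\{0,1\}$.
There is a set $X_f\subseteq\{0,1\}^D$, with $M\le D\le4qM$ and
$|X_f|\le2^qD^3$, such that for every $L\ge0$,
\begin{equation}
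\label{eq:lifting}
\min\Bigl\{\cw_L(f),\ \frac{M^{1/2-\varepsilon}}{q^2}\Bigr\}
\ \le\ \aw_{L+1}(X_f)\ \le\ \cw_L(f)+q\lambda^C .
\end{equation}
Moreover, if an autoencoder $D/W_0/W_1/\cdots/W_L/D$ with
$W_0\le M^{1/2-\varepsilon}/q^2$ has error $\eta$ on $X_f$, then some BTN
$q/W_1/\cdots/W_L/1$ agrees with $f$ on all but a fraction $2\eta$ of the inputs.
For $L\ge1$, its output node has the weights of an output node of the autoencoder.
\end{theorem}

\begin{proof}
Take $c\ge\max(20,4/\varepsilon)$, so that
$M^{1/2-\varepsilon}/q^2\le1/(12\rho)$.
We begin with the assertion about error $\eta$.
At least half of the keys in $\Omega$ are bad for none of the $W_0$ nodes in the
first hidden layer.
For one of these keys $\omega$, the error averaged over $\sigma$ is at most
$2\eta$.
On the vectors $\xvec(\omega,\sigma)$, each of the $W_0$ nodes is a constant, a
variable $\sigma_i$, or its complement $1-\sigma_i$.
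Substituting these expressions makes every node of the next layer a threshold
function of $\sigma$.
Delete the first hidden layer, and keep only the output node at the pointer
position of $\xvec_0$, whose correct value is $f(\sigma)$.
This is the required BTN.
The case $\eta=0$ gives the lower bound in (\ref{eq:lifting}).

For the upper bound, take a BTN with $L$ hidden layers that computes $f$.
The first hidden layer of the autoencoder computes the monomials of degree at
most 3 in each seed separately, and the bits
\[
\sigma_i=\Bigl[\sum_{p\in\I}2^{M-p}\bigl((\xvec_i)_p-(\xvec'_i)_p\bigr)\ge0\Bigr].
\]
This formula is correct because $\xvec_i$ vanishes before its pointer $j$, and
$\sum_{p>j}2^{M-p}<2^{M-j}$.
The layer has $q\lambda^{O(c)}$ nodes.
Each of the next $L$ layers copies these nodes and also contains the corresponding
hidden layer of the BTN for $f$.

Write the output node of that BTN as $[\Psi\ge0]$.
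Then $\Phi=2\Psi+1$ represents $f(\sigma)$, and it is affine in the last hidden
layer of the autoencoder.
The output layer copies the key and produces $\xvec_0$ by (\ref{eq:insert}).
Coordinate $p$ of $\xvec'_i$ is represented by $\langle-H_p(s_i),1\rangle$.

It remains to produce $\xvec_i$.
Let $p_1,\ldots,p_\lambda$ be the binary digits of $p$, and let
$j_1,\ldots,j_\lambda$ be those of the pointer of $s_i$.
Put
\[
G_t=
\begin{cases}
(1-j_t)A_p(s_i), & p_t=1,\\
-j_t, & p_t=0 .
\end{cases}
\]
The first nonzero $G_t$ occurs at the first digit where $p$ and $j$ differ.
It is negative if $p<j$, and it equals $A_p(s_i)$ if $p>j$.
Hence $\langle G_1,\ldots,G_\lambda,2\sigma_i-1\rangle$ represents coordinate $p$
of $\xvec_i$.
All these polynomials are affine in the last hidden layer.
\end{proof}

Take for $f$ the exclusive or of two bits, for which $\cw_1(f)\le2$.
Every threshold function disagrees with $f$ on at least a quarter of the inputs.
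We thus obtain a version of Theorem~\ref{thm:three-four} that tolerates errors,
though without the bound on the weights of the deeper network.

\begin{corollary}
For every $\varepsilon>0$ and infinitely many $D$, there is a set
$X\subseteq\{0,1\}^D$ with $\aw_2(X)\le(\log D)^{O(1)}$ on which every autoencoder
$D/d/D$ with $d\le D^{1/2-\varepsilon}$ has error at least $1/8$.
\end{corollary}

\subsection{The Depth Hierarchy}

A threshold circuit is an acyclic network of threshold functions in which
connections may skip layers.
By copying nodes, a circuit of depth $k$ with $q$ inputs and $S$ gates becomes a
BTN with $k-1$ hidden layers and width at most $S+q$.
We use two known lower bounds.
\begin{itemize}
\item Andreev's function of $q$ variables, which is defined for infinitely many
powers of two $q$, has threshold circuits of depth three with $O(q)$ gates.
In depth two it needs $\Omega(q^{3/2}/\log^3q)$ gates, with arbitrary weights
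\cite[Theorems 1.1 and 1.2]{kane16}.
\item In a threshold circuit of depth two for the inner product modulo 2 on $q$
variables, the absolute values of the integer weights of the output gate sum to
$2^{\Omega(q)}$ \cite{nisan93}.
\end{itemize}

\begin{corollary}
\label{cor:four-five}
\begin{enumerate}
\item[(a)] For infinitely many $W$ there is a set $X$ with $\aw_3(X)\le W$ and
$\aw_2(X)\ge W^{3/2}/(\log W)^{O(1)}$.
\item[(b)] For every $\varepsilon>0$ there is a constant $C'$ such that, for
infinitely many $D$, some $X\subseteq\{0,1\}^D$ has the following property.
Among perfect autoencoders whose output weights have absolute value at most
$2^{(\log D)^{C'}}$, width $(\log D)^{O(1)}$ suffices with three hidden layers,
and width $D^{1/2-\varepsilon}$ is necessary with two.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:lifting} to Andreev's function with
$\varepsilon=1/4$ and $M=q^{16}$.
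Then $\aw_3(X_f)\le q(\log q)^{O(1)}$ and
$\aw_2(X_f)=\Omega(q^{3/2}/\log^3q)$.

For (b), apply the theorem with $\varepsilon/2$ to the inner product.
This function is computed by a layer of $q/2$ products, followed by a layer that
compares their sum with $1,\ldots,q/2$, and an output node with weights $\pm1$.
By Lemma~\ref{lem:poly}, the resulting autoencoder has three hidden layers and
output weights at most $2^{\lambda^{C'}}$, where $C'$ is an integer that depends
only on $\varepsilon$ and not on $q\le M^{1/4}$.
Choose $q=2\lambda^{C'+1}$.
For large $\lambda$ we have $D^{1/2-\varepsilon}\le M^{1/2-\varepsilon/2}/q^2$.
An autoencoder with two hidden layers that violates (b) would therefore give a
circuit of depth two for the inner product whose output weights sum to at most
$D\,2^{(\log D)^{C'}}=2^{o(q)}$.
\end{proof}

Let $\LT_k$ be the class of sequences $(f_q)$ of Boolean functions that have
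threshold circuits of depth $k$ with $q^{O(1)}$ gates.
For $k\ge2$ this means that $\cw_{k-1}(f_q)\le q^{O(1)}$.
The union of these classes is $\TC$ \cite{goldmann92}.
We say that \emph{autoencoders collapse to $L$ hidden layers} if for every $L'$
there is a polynomial $\pi$ such that
\[
\aw_L(X)\le\pi\bigl(\aw_{L'}(X)+\log D\bigr)
\qquad\text{for all $D$ and all $X\subseteq\{0,1\}^D$}.
\]
By Theorem~\ref{thm:three-four}, they do not collapse to one hidden layer.

\begin{corollary}
\label{cor:equivalence}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] If autoencoders collapse to $L$ hidden layers, then $\TC=\LT_L$.
\item[(b)] If $\TC=\LT_L$, then autoencoders collapse to $L+1$ hidden layers.
\end{enumerate}
Hence autoencoders collapse to some fixed depth if and only if $\TC$ does.
\end{corollary}

\begin{proof}
(a) Let $(f_q)\in\LT_k$ with $k\ge2$, and apply Theorem~\ref{thm:lifting} with
$\varepsilon=1/4$ and $M=2^q$.
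Then $\log D=O(q)$ and $\aw_k(X_{f_q})\le q^{O(1)}$.
By hypothesis, $\aw_L(X_{f_q})\le q^{O(1)}$.
For large $q$ this is less than $2^{q/4}/q^2$, so (\ref{eq:lifting}) gives
$\cw_{L-1}(f_q)\le q^{O(1)}$.

(b) Adding a layer of copies never increases the width, so we may assume that
$L'\ge L+2$.
Among the functions $f$ of $W$ variables with $\cw_{L'-2}(f)\le W$, let $f_W$
maximize $\cw_{L-1}(f)$.
The sequence $(f_W)$ lies in $\TC$, so this maximum is at most $\pi(W)$ for some
polynomial $\pi$.
In an autoencoder with $L'$ hidden layers and width $W$, each node of the last
hidden layer is such a function of the first hidden layer.
Compute these nodes in parallel, each with $L-1$ hidden layers.
The resulting autoencoder has $L+1$ hidden layers and width at most
$\max(W,W\pi(W))$.
\end{proof}

Part (b) is a barrier of the kind found for real-valued networks by Vardi and
Shamir \cite{vardi20}.
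It shows that a superpolynomial advantage of any constant depth over three hidden
layers would imply $\LT_2\ne\TC$, which to our knowledge is open.
Part (a) shows the converse direction: every separation of $\TC$ from $\LT_L$
gives sets of vectors that deeper autoencoders compress superpolynomially better
than those with $L$ hidden layers.

\section{Concluding Remarks}

We have shown that a second hidden layer can reduce the width of a Boolean
threshold autoencoder exponentially, and that the depth hierarchy of such
autoencoders is infinite exactly when that of threshold circuits is.
Our sets of vectors are built for this purpose by the probabilistic method, and
the lower bounds are for layered networks of threshold nodes.
It would be interesting to find similar separations for natural data and for
real-valued activation functions.

Three further problems remain open.
The first is whether $D^{1/2-\varepsilon}$ can be raised to $D^{1-\varepsilon}$ in
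Theorem~\ref{thm:three-four}.
This would need a different argument, since the exponent in the masking lemma is
optimal.
The second is whether a separation persists when a constant fraction of the
output coordinates may be wrong.
The third is whether two and three hidden layers can be separated
superpolynomially with unrestricted output weights, a case that the barrier of
Corollary~\ref{cor:equivalence}(b) does not cover.

\begin{thebibliography}{99}

\bibitem{akutsu21}
T.~Akutsu and A.~A. Melkman.
On the size and width of the decoder of a Boolean threshold autoencoder.
arXiv:2112.10933, 2021.

\bibitem{anthony01}
M.~Anthony.
\emph{Discrete Mathematics of Neural Networks: Selected Topics}.
SIAM, 2001.

\bibitem{berinde08}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal
recovery.
In \emph{Proc. 46th Allerton Conference}, 2008.

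\bibitem{eldan16}
R.~Eldan and O.~Shamir.
The power of depth for feedforward neural networks.
In \emph{Proc. COLT}, 2016.

\bibitem{erdos45}
P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{esseen66}
C.~G. Esseen.
On the Kolmogorov--Rogozin inequality for the concentration function.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 5:210--216, 1966.

\bibitem{forster02}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication
complexity.
\emph{J. Comput. Syst. Sci.}, 65:612--625, 2002.

\bibitem{goldmann92}
M.~Goldmann, J.~H{\aa}stad, and A.~Razborov.
Majority gates vs.\ general weighted threshold gates.
\emph{Computational Complexity}, 2:277--300, 1992.

\bibitem{gopalan18}
P.~Gopalan, D.~M. Kane, and R.~Meka.
Pseudorandomness via the discrete Fourier transform.
\emph{SIAM J. Comput.}, 47:2451--2487, 2018.

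\bibitem{halasz77}
G.~Hal\'asz.
Estimates for the concentration function of combinatorial number theory and
probability.
\emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{hinton06}
G.~E. Hinton and R.~R. Salakhutdinov.
Reducing the dimensionality of data with neural networks.
\emph{Science}, 313:504--507, 2006.

\bibitem{ips97}
R.~Impagliazzo, R.~Paturi, and M.~E. Saks.
Size-depth tradeoffs for threshold circuits.
\emph{SIAM J. Comput.}, 26:693--707, 1997.

\bibitem{kane16}
D.~M. Kane and R.~Williams.
Super-linear gate and super-quadratic wire lower bounds for depth-two and
depth-three threshold circuits.
In \emph{Proc. STOC}, 2016. arXiv:1511.07860.

\bibitem{kogler24}
K.~K\"ogler, A.~Shevchenko, H.~Hassani, and M.~Mondelli.
Compression of structured data with autoencoders: provable benefit of
nonlinearities and depth.
In \emph{Proc. ICML}, 2024. arXiv:2402.05013.

\bibitem{melkman21}
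A.~A. Melkman, S.~Guo, W.-K. Ching, P.~Liu, and T.~Akutsu.
On the compressive power of Boolean threshold autoencoders.
arXiv:2004.09735, 2020.

\bibitem{minsky69}
M.~Minsky and S.~Papert.
\emph{Perceptrons}.
MIT Press, 1969.

\bibitem{nisan93}
N.~Nisan.
The communication complexity of threshold gates.
In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, Vol.~1, pages 301--315, 1993.

\bibitem{safran26}
I.~Safran.
Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks.
arXiv:2608.23877, 2026.

\bibitem{telgarsky16}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{Proc. COLT}, 2016.

\bibitem{vardi20}
G.~Vardi and O.~Shamir.
Neural networks with small weights and depth-separation barriers.
In \emph{Proc. NeurIPS}, 2020.

\end{thebibliography}

\end{document}
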